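# On necessity of semideviations in mean–risk models consistent with stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean–risk model with the $k$th central semideviation is known to be consistent with stochastic dominance of degree $k+1$. We prove a converse for integers $k\ge2$, on atomless probability spaces, and for risk measures that are shift invariant, positively homogeneous and not identically zero on bounded outcomes. Every consistent measure of this kind is bounded below by a positive multiple of the $k$th semideviation. If it is finite on $\mathcal L_k$, it is also bounded above by a multiple of it. We find the best lower constant that can be inferred from the risk of a single two-point outcome. The proof rests on an exact description, by a Rényi divergence, of the values that consistent measures can take on two-point outcomes. For bounded outcomes we also describe all convex consistent measures up to constant factors, and we determine which concave distortion measures are within constant factors of consistent ones.

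**Key words.** stochastic dominance – mean–risk models – semideviation – probability weighting – Rényi divergence

## 1. Introduction

A decision maker who compares uncertain outcomes by a mean–risk model must first choose a measure of risk. A natural requirement is that the model should never prefer a stochastically dominated outcome. This paper asks how much freedom that requirement leaves.

We consider real outcomes, with larger values preferred, and objectives of the form

$$V(X)=\mu_X-r_X. \tag{1}$$

Here $\mu_X=\mathbb EX$, and the risk $r_X$, which absorbs the trade-off coefficient, satisfies

$$r_{aX+b}=a\,r_X\quad\text{for all } a\ge0,\ b\in\mathbb R. \tag{2}$$

Ogryczak and Ruszczyński [14, 15] proved that (1) respects stochastic dominance of degree $k+1$ when $r$ is the central semideviation

$$\bar\delta^{(k)}_X=\|(\mu_X-X)_+\|_k$$

multiplied by a number in $[0,1]$. For the third degree see also [7]. Other consistent models have appeared since then, notably the higher moment measures of Krokhmal [10]. Pichler [16] showed that these measures, taken together, characterize the dominance relation.

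At the second degree, the class of all consistent models is well understood [8, 11, 13, 17]. At higher degrees, the restrictions that we know of concern particular families, chiefly distortion measures [1, 5]. The most complete is due to Wang and Wu [18]. It implies that the only distortion functionals consistent with the third degree are the mixtures of the mean and the worst outcome. Such results leave open what an arbitrary consistent measure must look like, and whether an inconsistent measure can be repaired by changing it within constant factors.

We shall show that the semideviation cannot be avoided. Let the probability space be atomless and let $k\ge2$. If (1) respects dominance of degree $k+1$, then either $r$ vanishes on all bounded outcomes or $r\ge\kappa\bar\delta^{(k)}$ with an explicit $\kappa>0$. No convexity or continuity is assumed. For the third degree the inequality reads

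$$r_X\ \ge\ r_\varepsilon\,\bar\delta^{(2)}_X, \tag{3}$$

where $\varepsilon=\pm1$ with equal probabilities, and the constant is sharp. For example, a consistent model that pays $0.1$ to avoid $\varepsilon$ must pay at least a hundred times the expected loss to avoid a loss of probability $10^{-6}$.

Section 2 contains the definitions, and Sect. 3 establishes two dominance relations involving two-point outcomes. In Sect. 4 we characterize the values of consistent measures on such outcomes. Section 5 gives the converse theorem and its consequences. In Sect. 6 we represent convex consistent measures, up to a constant factor, through mean–semideviation models, and we settle the question of repair for concave distortions.

## 2. Consistent risk measures

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless. For an integer $k\ge1$ and $X\in\mathcal L_k$ let

$$G_X(\eta)=G^{(k)}_X(\eta)=\|(\eta-X)_+\|_k .$$

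The graph of this function is the Outcome–Risk diagram of [15]. The function is convex, nondecreasing and 1-Lipschitz, and it satisfies $G_X(\eta)\ge\eta-\mu_X$ and $G_X(\mu_X)=\bar\delta^{(k)}_X$. Stochastic dominance of degree $k+1$ is the relation

$$X\succeq_{(k+1)}Y\quad\Leftrightarrow\quad G_X(\eta)\le G_Y(\eta)\ \text{ for all }\eta\in\mathbb R .$$

It implies $\mu_X\ge\mu_Y$, and it implies dominance of every higher degree for which the moments exist [6, 15]. Both $Y\ge X$ and $Y=\mathbb E\{X\mid\mathcal G\}$ imply $Y\succeq_{(2)}X$.

**Definition 1.** Let $\mathcal X$ be a linear space with $\mathcal L_\infty\subseteq\mathcal X\subseteq\mathcal L_1$. A *risk measure* is a function $r:\mathcal X\to\mathbb R$ satisfying (2). It is *nontrivial* if $r_X\ne0$ for some bounded $X$. It is *consistent up to degree $k+1$* if, for $j=1,\dots,k$ and $X,Y\in\mathcal X\cap\mathcal L_j$,

$$X\succeq_{(j+1)}Y\quad\Rightarrow\quad V(X)\ge V(Y).$$

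Two risk measures are *equivalent* if each is bounded by a positive multiple of the other.

For $\mathcal X\subseteq\mathcal L_k$ this is the 1-consistency of [15], and $\alpha$-consistency with $\alpha>0$ is covered by passing to $\alpha r$. A consistent $r$ is nonnegative and depends only on the distribution, and its objective $V$ is monotone. Convex combinations of consistent measures are consistent, and so are their suprema when finite.

Unless stated otherwise, we fix an integer $k\ge2$ and put $q=k/(k-1)$. We write $\succeq$ for $\succeq_{(k+1)}$, and "consistent" for "consistent up to degree $k+1$".

Let $L_p=-\mathbb 1_A$, where $\mathbb P(A)=p\in(0,1)$. The *weighting function* of a consistent measure is

$$w(p)=-V(L_p)=p+r_{L_p}.$$

It is the price of insuring a unit loss of probability $p$. By (2), it determines $r$ on all two-point outcomes.

For $v\in[p,1]$ let $Z(p,v)$ equal $v/p$ on $A$ and $(1-v)/(1-p)$ elsewhere. Thus $\mathbb EZ(p,v)=1$. We compare $v$ with $p$ by means of

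$$\beta(p,v)=\frac{v-p}{1-p},\qquad D_k(p,v)=\mathbb EZ(p,v)^q-1=\frac{v^q}{p^{q-1}}+\frac{(1-v)^q}{(1-p)^{q-1}}-1 .$$

The number $(k-1)\ln(1+D_k)$ is the Rényi divergence of order $q$ of $(v,1-v)$ from $(p,1-p)$. We also use the relative entropy $D_\infty(p,v)=\mathbb E\{Z\ln Z\}$, where $Z=Z(p,v)$. As functions of $v\in[p,1]$, all these quantities are continuous and strictly increasing, and they vanish at $v=p$. Since $(z^q-z)/(q-1)$ decreases to $z\ln z$ as $q\downarrow1$,

$$(k-1)D_k\ge D_\infty,\qquad \lim_{k\to\infty}(k-1)D_k=D_\infty . \tag{4}$$

Two reference models will turn out to be extremal.

**Proposition 1.** *Let $p\in(0,1)$ and $v\in[p,1]$. There are convex consistent risk measures on $\mathcal L_k$ whose weighting functions satisfy*

$$w_1(s)=\max\{u\in[s,1]:D_k(s,u)\le D_k(p,v)\}\quad\text{for }0<s<1,$$

$$w_2(s)=s+\beta(p,v)(1-s)\quad\text{for }p\le s<1 .$$

*In particular, $w_1(p)=w_2(p)=v$.*

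*Proof.* For $c\ge1$ consider the higher moment functional of [10], with its known dual form ([4]; see also [16, Example 2.7]):

$$H_c(X)=\sup_{\eta\in\mathbb R}\{\eta-cG_X(\eta)\}=\min\{\mathbb E\{ZX\}:Z\ge0,\ \mathbb EZ=1,\ \|Z\|_q\le c\}. \tag{5}$$

These formulas show that $\mu-H_c$ is a convex consistent risk measure. For $X=L_s$, replacing $Z$ by $\mathbb E\{Z\mid L_s\}$ preserves feasibility and the value of $\mathbb E\{ZX\}$. Hence the weight of $s$ is the largest $u\in[s,1]$ with $D_k(s,u)\le c^q-1$.

The choice $c^q=1+D_k(p,v)$ gives $w_1$. The choice $c=p^{-1/k}$ gives weight $1$ to every $s\ge p$, because $D_k(s,1)=s^{1-q}-1\le c^q-1$. Multiplying the latter risk measure by $\beta(p,v)\in[0,1]$ gives $w_2$. □

## 3. Stochastic dominance and two-point outcomes

Our first lemma explains why the semideviation appears in every consistent model.

**Lemma 1.** *For every nonconstant $X\in\mathcal L_k$ there is a two-point outcome $Y$ such that*

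$$Y\succeq X,\qquad \mu_Y=\mu_X,\qquad \bar\delta^{(k)}_Y=\bar\delta^{(k)}_X .$$

*Proof.* We may assume that $\mu_X=0$. Let $m_j=\mathbb E\{(-X)^j\mathbb 1_{X<0}\}$ for $j=0,\dots,k$, and put

$$a=m_k/m_{k-1},\qquad p=m_k/a^k .$$

By the Cauchy–Schwarz inequality, the ratios $m_{j+1}/m_j$ are nondecreasing in $j$. Therefore

$$m_j\ge pa^j\quad(j=0,\dots,k),\qquad\text{with equality for }j=k-1,\,k. \tag{6}$$

In particular, $0<p\le m_0<1$. Let $Y$ equal $-a$ with probability $p$, and $b=pa/(1-p)$ otherwise. Then $\mu_Y=0$ and $(\bar\delta_Y^{(k)})^k=pa^k=m_k$.

Suppose that $\eta\le b$, so that $G_Y(\eta)=p^{1/k}(\eta+a)_+$. By (6) and Hölder's inequality,

$$pa^{k-1}(\eta+a)=\mathbb E\{(\eta-X)(-X)_+^{k-1}\}\le G_X(\eta)\,p^{1/q}a^{k-1}.$$

Hence $G_Y(\eta)\le G_X(\eta)$.

Now let $\eta=b+t$ with $t>0$. For all real $x$,

$$(\eta-x)_+^k\ \ge\ t^k+kt^{k-1}(b-x)+\sum_{j=2}^k\binom kj t^{k-j}(b-x)_+^j . \tag{7}$$

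Indeed, this is the binomial identity for $x\le b$, and the tangent inequality for a convex function for $x>b$. Moreover, (6) gives

$$\mathbb E(b-X)_+^j\ge\sum_{i=0}^j\binom ji b^{j-i}m_i\ge p(a+b)^j=\mathbb E(b-Y)_+^j .$$

The means of $X$ and $Y$ agree, and (7) is an equality at both values of $Y$. Taking expectations in (7), we obtain $G_X(\eta)\ge G_Y(\eta)$. □

In the Outcome–Risk diagram, the graph of $G_Y$ over $[-a,b]$ is the tangent to the graph of $G_X$ at the mean.

The second lemma compares two-point outcomes with different probabilities. Its proof uses the classical counting of sign changes [9].

**Lemma 2.** *Let $0<p<p'<1$, $v\in(p,1]$ and $v'\in(p',1]$, and suppose that $D_k(p,v)=D_k(p',v')$. Put*

$$U=Z(p,v)^{1/(k-1)},\qquad U'=Z(p',v')^{1/(k-1)} .$$

*Then $-U'\succeq-U$.*

*Proof.* Let $\Delta(x)=\mathbb P\{U>x\}-\mathbb P\{U'>x\}$. The variables $U$ and $U'$ have equal moments of orders $k-1$ and $k$, so

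$$\int_0^\infty \ell(x)\,x^{k-2}\Delta(x)\,dx=0\quad\text{for every affine function }\ell. \tag{8}$$

The step function $\Delta$ is not zero, and thus (8) forces it to change sign at least twice. Consequently the four values of $U$ and $U'$ are distinct, and $\Delta$ has alternating signs on the three intervals between them. It vanishes elsewhere. The two smallest values cannot belong to the same variable, for then $\Delta$ would have one sign. Hence $\Delta=p-p'<0$ on the middle interval $(x_1,x_2)$, and $\Delta>0$ on the other two.

Fix $\eta$ and let $f(x)=(\eta+x)_+^k$. The function

$$\psi(x)=f'(x)/x^{k-2}=kx\,(1+\eta/x)_+^{k-1}$$

is convex on $(0,\infty)$, being a perspective of a convex function. Let $\ell$ be the affine function that agrees with $\psi$ at $x_1$ and $x_2$. Then $(\psi-\ell)\Delta\ge0$, and (8) yields

$$\mathbb Ef(U)-\mathbb Ef(U')=\int_0^\infty(\psi(x)-\ell(x))\,x^{k-2}\Delta(x)\,dx\ge0 .$$

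This is the inequality $G_{-U}(\eta)\ge G_{-U'}(\eta)$. □

## 4. Weighting functions of consistent models

We can now describe exactly what consistency allows on two-point outcomes.

**Theorem 1.** *Let $k\ge2$. A function $w:(0,1)\to\mathbb R$ is the weighting function of a risk measure on $\mathcal L_\infty$ consistent up to degree $k+1$ if and only if*

(i) *$p\le w(p)\le1$ for all $p$;*

(ii) *$\beta(p,w(p))$ is nondecreasing in $p$;*

(iii) *$D_k(p,w(p))$ is nonincreasing in $p$.*

*The same statement holds for consistency with all degrees, with $D_\infty$ in place of $D_k$.*

*Proof. Necessity.* Condition (i) follows from $-p\succeq_{(2)}L_p\ge-1$.

The outcome $X_p=(1+L_p)/(1-p)$ has mean $1$ and risk $\beta(p,w(p))$. If $p<p'$ and the underlying events are nested, then $X_p=\mathbb E\{X_{p'}\mid L_p\}$. This proves (ii).

Suppose that (iii) fails for some $p<p'$, and put $v'=w(p')$. Then

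$$D_k(p,w(p))<D_k(p',v')\le (p')^{1-q}-1<D_k(p,1).$$

So there is $v\in(w(p),1)$ with $D_k(p,v)=D_k(p',v')=:D$. Take $U$ and $U'$ from Lemma 2, and let $u_0<u_1$ be the values of $U$. We have

$$-V(-U)=u_0+w(p)(u_1-u_0)<u_0+v(u_1-u_0)=\mathbb E\{Z(p,v)U\}=1+D .$$

The same calculation gives $-V(-U')=1+D$. Thus $V(-U)>V(-U')$, although $-U'\succeq-U$. This contradiction proves (iii).

*Sufficiency.* Let $T$ be the set of outcomes with at most two values. Define $V_0$ on $T$ by $V_0(b+aL_p)=b-aw(p)$ for $a\ge0$.

Given $p<p'$, apply Proposition 1 to the pair $(p,w(p))$. Conditions (ii) and (iii) say that

$$w_2(p')\le w(p')\le w_1(p').$$

A convex combination of the two reference measures therefore has the weights $w(p)$ and $w(p')$ at $p$ and $p'$. It follows that on any two members of $T$ the functional $V_0$ agrees with some consistent objective. Hence $V_0$ respects $\succeq$ on $T$.

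For bounded $X$ put

$$V(X)=\inf\{V_0(Y):Y\in T,\ Y\succeq X\}. \tag{9}$$

The constant $\mu_X$ is admissible in (9), and every admissible $Y$ dominates the constant $-\|X\|_\infty$. Thus $V$ is finite. It respects $\succeq$, agrees with $V_0$ on $T$, and satisfies $V(aX+b)=aV(X)+b$ for $a\ge0$. So $r=\mu-V$ is the required measure.

*All degrees.* Necessity follows from (4). Conversely, assume (i), (ii) and the monotonicity of $D_\infty(p,w(p))$. We check (iii) for an arbitrary $k\ge2$ and $p<p'$.

We may suppose that $w(p')>p'$. Take $u\in[p',w(p'))$, so that $D_\infty(p',u)<D_\infty(p,w(p))$. By (4), $D_j(p',u)<D_j(p,w(p))$ for some $j\ge k$. Proposition 1, with $j$ in place of $k$, gives a measure consistent up to degree $j+1$ with $w_1(p)=w(p)$ and $w_1(p')\ge u$. This measure is also consistent up to degree $k+1$, so the necessity part yields

$$D_k(p',u)\le D_k(p',w_1(p'))\le D_k(p,w(p)).$$

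Letting $u\uparrow w(p')$ proves (iii).

Hence $V_0$ respects every degree of dominance on $T$. We extend it by (9), admitting all $Y\in T$ that dominate $X$ in some degree. The dominance relations are nested, so their union is transitive and the preceding argument applies. □

**Corollary 1.** *A consistent risk measure is nontrivial if and only if $w(p)>p$ for all $p\in(0,1)$.*

*Proof.* Suppose that $w(p)=p$ for some $p$. Then $w(s)=s$ for $s<p$ by (ii), and for $s>p$ by (iii). An outcome with values in $[a,b]$ dominates, in the second degree, the outcome with values in $\{a,b\}$ and the same mean. Its risk is therefore zero. The other implication is immediate. □

*Remark 1.* For $k=2$ we have $D_2(p,v)=(v-p)^2/(p(1-p))$, and the measure in Theorem 1 can be chosen convex. Indeed, the second reference measure constructed for $(p,w(p))$ satisfies $w_2(s)\le w(s)$ for $s\ge p$, by (ii). The same holds for $s<p$, because

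$$D_2(s,w_2(s))\le\beta(p,w(p))^2(1/p-1)=D_2(p,w(p))\le D_2(s,w(s)).$$

The supremum of these measures over $p$ is convex and has weighting function $w$. An admissible example is $w(p)=\sqrt p$. For $k\ge3$ we do not claim that a convex extension exists.

## 5. Necessity of semideviations

Lemma 1 reduces any lower estimate by the semideviation to two-point outcomes.

**Proposition 2.** *Let $r$ be consistent on $\mathcal X$ and let $c>0$. If $r_X\ge c\bar\delta_X^{(k)}$ for all two-point outcomes, then this inequality holds for all $X\in\mathcal X$.*

*Proof.* For a bounded nonconstant $X$ take $Y$ from Lemma 1. Then $r_X\ge r_Y\ge c\bar\delta_Y^{(k)}=c\bar\delta_X^{(k)}$.

For general $X$ let $X_n=\mathbb E\{X\mid\mathcal F_n\}$, where the finite $\sigma$-algebras $\mathcal F_n$ increase and generate $\sigma(X)$. Then $r_X\ge r_{X_n}\ge c\bar\delta^{(k)}_{X_n}$, the means are equal, and $X_n\to X$ almost surely. Fatou's lemma completes the proof. □

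In particular, $\bar\delta^{(k)}$ is the smallest consistent measure with its own weighting function.

Since $\bar\delta^{(k)}_{L_s}=s^{1/k}(1-s)$, the quantity that remains to be estimated is

$$r_{L_s}/\bar\delta^{(k)}_{L_s}=s^{-1/k}\beta(s,w(s)). \tag{10}$$

**Lemma 3.** *For $s\in(0,1)$ and $v\in[s,1]$ one has $D_k(s,v)^{1/q}\le s^{-1/k}\beta(s,v)$.*

*Proof.* Since $1<q\le2$, we have $(x+y)^{q-1}\le x^{q-1}+y^{q-1}$ for $x,y\ge0$. Integration in $y$ gives

$$(x+y)^q\le x^q+qx^{q-1}y+y^q.$$

Write $\beta=\beta(s,v)$ and $x=1-\beta$. Then $Z(s,v)=x+(\beta/s)\mathbb 1_A$ with $\mathbb P(A)=s$. The last inequality and the convexity of the $q$th power yield

$$\mathbb EZ(s,v)^q\le x^q+qx^{q-1}\beta+\beta^qs^{1-q}\le(x+\beta)^q+\beta^qs^{1-q}=1+(s^{-1/k}\beta)^q .\qquad\square$$

We come to the converse of the theorem of Ogryczak and Ruszczyński.

**Theorem 2.** *Let $k\ge2$, and let $r$ be a nontrivial risk measure on $\mathcal X$, consistent up to degree $k+1$. Fix any $p\in(0,1)$ and put $v=w(p)$. Then*

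$$r_X\ge\kappa\,\bar\delta^{(k)}_X\quad\text{for all }X\in\mathcal X,\qquad\text{where}\quad \kappa=\min\{\beta(p,v),\,D_k(p,v)^{1/q}\}>0. \tag{11}$$

*For every pair $0<p<v\le1$, no larger constant is valid for all such measures with $w(p)=v$, even if they are required to be convex and finite on $\mathcal L_k$.*

*Proof.* Corollary 1 gives $\kappa>0$. For $s\ge p$, Theorem 1(ii) shows that the ratio (10) is at least $\beta(p,v)$. For $s<p$, Lemma 3 and Theorem 1(iii) show that it is at least

$$D_k(s,w(s))^{1/q}\ge D_k(p,v)^{1/q}.$$

Proposition 2 now yields (11).

To prove sharpness we use the measures of Proposition 1. For the second one, the ratio (10) tends to $\beta(p,v)$ as $s\to1$. For the first one,

$$\big(s^{-1/k}w_1(s)\big)^q\le1+D_k(p,v)-(1-w_1(s))^q(1-s)^{1-q}.$$

The right hand side is bounded above, so $w_1(s)\to0$ as $s\to0$. Consequently the right hand side tends to $D_k(p,v)$, and the upper limit of (10) as $s\to0$ is at most $D_k(p,v)^{1/q}$. □

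For $k=2$ and $p=1/2$, both terms of the minimum equal $2v-1=r_\varepsilon$. This gives (3).

Since $\kappa\le1$, applying (11) to $L_s$ also gives

$$w(s)\ge\kappa s^{1/k}\quad\text{for all }s\in(0,1). \tag{12}$$

Thus no nontrivial measure with $r_{L_s}=O(s)$ is even equivalent to one that is consistent up to the third degree. This covers the absolute semideviation, Gini's mean difference, and the deviations generated by Conditional Value-at-Risk and by expectiles.

**Corollary 2.** *Let $k\ge2$. A nontrivial risk measure consistent up to degree $k+1$ exists on $\mathcal X$ if and only if $\mathcal X\subseteq\mathcal L_k$. On $\mathcal X=\mathcal L_k$, every such measure is equivalent to $\bar\delta^{(k)}$.*

*Proof.* Applying (11) to $X$ and $-X$ shows that $\mathcal X\subseteq\mathcal L_k$. On such a space $\bar\delta^{(k)}$ is consistent [15, Theorem 2].

The upper estimate on $\mathcal L_k$ follows from a standard summation argument. The functional $U\mapsto-V(-U)$ is finite, monotone and positively homogeneous. Suppose that there are $U_n\ge0$ with $\|U_n\|_k=1$ and $-V(-U_n)\ge4^n$. Then $U=\sum_n2^{-n}U_n\in\mathcal L_k$ satisfies $-V(-U)\ge2^n$ for all $n$, which is impossible. Hence $-V(-U)\le C\|U\|_k$ for some $C$ and all $U\ge0$. Consequently,

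$$r_X=-V(X-\mu_X)\le-V\big(-(\mu_X-X)_+\big)\le C\bar\delta_X^{(k)} .\qquad\square$$

In particular, no nontrivial risk measure on $\mathcal L_k$ is consistent up to degree $k+2$. The degree reached in [15] cannot be raised by choosing another measure.

**Corollary 3.** *Let $r$ be a nontrivial risk measure on $\mathcal X$, consistent with all degrees. Fix $p\in(0,1)$ and put $\theta=\min\{\beta(p,w(p)),D_\infty(p,w(p))\}>0$. Then every nonconstant $X\in\mathcal X$ satisfies*

$$\mathbb E\exp\Big(\frac{\theta\,(\mu_X-X)_+}{2e\,r_X}\Big)\le2 .$$

*Proof.* Since $\beta\le1$, inequality (4) shows that the constant in (11) is at least $\min\{\beta,D_k\}\ge\theta/(k-1)$. Together with $\bar\delta^{(1)}\le\bar\delta^{(2)}$, this gives $\bar\delta_X^{(k)}\le kr_X/\theta$ for all $k\ge1$. Expand the exponential and use $k^k\le e^kk!$. The series is bounded by $\sum_{k\ge0}2^{-k}$. □

*Remark 2.* The conclusion of Theorem 2 extends to objectives that lack property (2). Fix $0<p<v\le1$. Let $J$ be any real functional on $\mathcal L_\infty$ that respects $\succeq$ and satisfies $J(b+aL_p)\le b-av$ for all $a\ge0$ and $b\in\mathbb R$. Then $J\le V$, where

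$$V(X)=\inf\{b-av:\ a\ge0,\ b+aL_p\succeq X\}.$$

This $V$ lies between the mean and the first reference objective of Proposition 1. It follows that $\mu-V$ is a consistent risk measure with $w(p)=v$. Hence $J(X)\le\mu_X-\kappa\bar\delta_X^{(k)}$.

## 6. Mean–semideviation models with large trade-off coefficients

In this section all outcomes are bounded. A consistent measure may then be much larger than the semideviation, as $\mu_X-\operatorname{ess\,inf}X$ shows. We shall see that the convex ones are nevertheless generated by mean–semideviation models, up to equivalence.

For $\lambda>1$ the objective $\mu-\lambda\bar\delta^{(k)}$ is not monotone [15]. We correct it by allowing the decision maker to discard gains, as Maccheroni et al. [12] did for the variance. Write $W_X=(\mu_X-X)_+$, and for $\lambda\ge1$ define

$$\rho^\lambda_X=\min_{s\ge0}\{s+\lambda\|(W_X-s)_+\|_k\}.$$

This is a continuous nondecreasing function of $\lambda$, bounded by $\|W_X\|_\infty$, and $\rho^1=\bar\delta^{(k)}$. We define $\rho^\infty$ as its limit.

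**Proposition 3.** *For $1\le\lambda<\infty$ and $X\in\mathcal L_\infty$,*

$$\mu_X-\rho_X^\lambda=\max_{\eta\le\mu_X}\{\eta-\lambda G_X(\eta)\}=\max\{\mu_Y-\lambda\bar\delta_Y^{(k)}:Y\in\mathcal L_\infty,\ Y\le X\}.$$

*For every $\lambda\in[1,\infty]$, the risk measure $\rho^\lambda$ is convex and consistent.*

*Proof.* The first equality is the substitution $\eta=\mu_X-s$. If $Y\le X$, then $\mu_Y\le\mu_X$ and $\bar\delta_Y^{(k)}\ge G_X(\mu_Y)$. Conversely, given $\eta\le\mu_X$, choose $b$ so that $Y=\min(X,b)$ has mean $\eta$. Then $b\ge\eta$, and so $\bar\delta_Y^{(k)}=G_X(\eta)$. This proves the second equality.

The middle expression respects $\succeq$, because dominance enlarges both the feasible set and the maximized function. It is concave in $X$, because $G_X(\eta)$ is jointly convex in $(X,\eta)$. Both properties pass to the limit $\lambda=\infty$. □

The next lemma allows us to compare outcomes using only their lower tails.

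**Lemma 4.** *Let $k\ge1$ and $X,Y\in\mathcal L_k$. If $\mu_Y\le0$ and $G_X\le G_Y$ on $(-\infty,0]$, then $X+G_Y(0)\succeq_{(k+1)}Y$.*

*Proof.* Put $d=G_Y(0)$. For $\eta\le d$ we have $G_X(\eta-d)\le G_Y(\eta-d)\le G_Y(\eta)$. For $\eta>d$,

$$G_X(\eta-d)\le G_X(0)+\eta-d\le\eta\le\eta-\mu_Y\le G_Y(\eta).\qquad\square$$

We also need a result from interpolation theory. For $\tau>0$, the $K$-functional of the couple $(\mathcal L_k,\mathcal L_\infty)$ is

$$K(\tau,U)=\inf_{U=U_0+U_1}\{\|U_0\|_k+\tau\|U_1\|_\infty\}=\min_{s\ge0}\{\|(|U|-s)_+\|_k+\tau s\}.$$

The function $s\mapsto\|(|U|-s)_+\|_k$ is continuous and convex, and it decreases to zero. By convex duality,

$$\|(|U|-s)_+\|_k=\sup_{\tau>0}\{K(\tau,U)-\tau s\}\quad\text{for }s\ge0. \tag{13}$$

The *$K$-divisibility theorem* of Brudnyĭ and Krugljak [2] implies the following. If $K(\tau,W)\le\sum_{i=1}^nK(\tau,W_i)$ for all $\tau>0$, then $W=\sum_{i=1}^nU_i$, where $K(\tau,U_i)\le6K(\tau,W_i)$ for all $\tau$ and $i$. The value $6$ is admissible by the estimate $3+2\sqrt2$ of the divisibility constant in [3].

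The proof below follows the pattern of the description of $K$-monotone spaces in [2]. Theorem 2 and Lemma 4 make it applicable to risk measures.

**Theorem 3.** *Let $k\ge2$. For every nonempty set $\mathcal M$ of nonnegative Borel measures on $[1,\infty]$ of mass at most one,*

$$\tilde r_X=\sup_{m\in\mathcal M}\int\rho^\lambda_X\,m(d\lambda) \tag{14}$$

*is a convex consistent risk measure on $\mathcal L_\infty$. Conversely, let $r$ be a nontrivial convex consistent risk measure on $\mathcal L_\infty$, and let $\kappa$ be given by (11). Then there is a measure of the form (14) such that*

$$\tilde r\le r\le6(1+1/\kappa)\,\tilde r .$$

*Proof.* The first assertion follows from Proposition 3. For the converse put $C=6(1+1/\kappa)$. We first show that

$$\rho^\lambda_X\le\sum_{i=1}^n\rho^\lambda_{Y_i}\ \text{ for all }\lambda\ge1\quad\Rightarrow\quad r_X\le C\sum_{i=1}^nr_{Y_i}. \tag{15}$$

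We may assume that all the means are zero. We have $K(\tau,W_X)=\tau\rho_X^{1/\tau}$ for $\tau\le1$, and $K(\tau,W_X)=\rho_X^1$ for $\tau\ge1$. Thus $K$-divisibility gives $W_X=\sum_iU_i$ with $K(\tau,U_i)\le K(\tau,6W_{Y_i})$ for all $\tau$.

By (13), each $U_i$ is bounded and $G_{-|U_i|}\le G_{6Y_i}$ on $(-\infty,0]$. Lemma 4 and (11) yield

$$V(-|U_i|)\ge-6r_{Y_i}-6\bar\delta^{(k)}_{Y_i}\ge-Cr_{Y_i}.$$

Now $X\ge-W_X\ge-\sum_i|U_i|$, and $V$ is monotone and superadditive. This proves (15).

For a continuous function $f$ on the compact interval $[1,\infty]$ define

$$\Phi(f)=\inf\Big\{\sum_ir_{Y_i}:\ f(\lambda)\le\sum_i\rho^\lambda_{Y_i}\text{ for all }\lambda\Big\},$$

where the sums are finite. The functional $\Phi$ is finite, nonnegative and sublinear, and it vanishes when $f\le0$. Since $\rho^\lambda\ge\bar\delta^{(k)}$, formula (10) gives $\Phi(1)\le s^{-1/k}$ for all $s<1$. Hence $\Phi(1)\le1$.

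The linear functionals dominated by $\Phi$ therefore form a set $\mathcal M$ of nonnegative measures of mass at most one. By the Hahn–Banach theorem, $\Phi$ is their supremum. For this set, $\tilde r_X=\Phi(\lambda\mapsto\rho_X^\lambda)$. The definition of $\Phi$ gives $\tilde r_X\le r_X$, and (15) gives $r_X\le C\tilde r_X$. □

*Remark 3.* For $k=2$ the order $1/\kappa$ of the factor cannot be improved. Let $0<\kappa<1$ and $r=\mu-H_c$ with $c^2=1+\kappa^2$, so that $r_\varepsilon=\kappa$. Let $X_n$ equal $-1$ with probability $1/2$, $n/2$ with probability $1/n$, and $0$ otherwise. For large $n$, the density proportional to $\mathbb 1_{X_n\le0}$ is feasible in (5), and it gives $r_{X_n}\ge1/2$. On the other hand, $W_{X_n}$ and $W_\varepsilon$ have the same distribution. Hence every $\tilde r\le r$ of the form (14) satisfies $\tilde r_{X_n}=\tilde r_\varepsilon\le\kappa$.

We close with distortion measures. Let $g:[0,1]\to[0,1]$ be concave and nondecreasing, with $g(0)=0$ and $g(1)=1$, and different from the identity. For bounded $U\ge0$ put

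$$N(U)=\int_0^\infty g(\mathbb P\{U>x\})\,dx .$$

The associated risk measure is $r^g_X=N(b-X)-\mathbb E(b-X)$, where $b$ is any constant with $b\ge X$. It is consistent up to the second degree [19]. It is consistent up to the third only if $g$ is affine on $(0,1]$, by [18]. Equivalence to a consistent measure is possible for many more distortions.

**Theorem 4.** *Let $k\ge2$ and let $g$ be as above. The measure $r^g$ is equivalent on $\mathcal L_\infty$ to a risk measure consistent up to degree $k+1$ if and only if there are $\gamma\in[0,1/k)$ and $C<\infty$ such that*

$$g(p')\le C\,(p'/p)^\gamma g(p)\quad\text{for }0<p\le p'\le1. \tag{16}$$

*In particular, $g(p)=p^\gamma$ with $0<\gamma<1$ has this property exactly when $\gamma<1/k$.*

*Proof. Sufficiency.* We first compare $r^g_X$ with $N(W_X)$. Concavity gives

$$g(p)-p\ge c_0\,p(1-p),\qquad c_0=2g(1/2)-1>0.$$

Thus $r^g\ge c_0\bar\delta^{(1)}$ on two-point outcomes. Taking the conditional expectation of $X$ given $\mathbb 1_{X<\mu_X}$ preserves $\bar\delta^{(1)}$ and does not increase $r^g$, so the inequality holds for all $X$. Monotonicity and Lemma 4, applied with $k=1$ to $-W_X$ and $X-\mu_X$, now give

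$$r^g_X\le N(W_X)\le r^g_X+\bar\delta^{(1)}_X\le(1+1/c_0)\,r^g_X. \tag{17}$$

Let $s_t=\inf\{x\ge0:\mathbb P\{W_X>x\}\le t\}$. For $t\in(0,1]$ and $\lambda=t^{-1/k}$,

$$s_t\le\rho_X^\lambda\le\int_0^\infty\min\big\{1,(\mathbb P\{W_X>x\}/t)^{1/k}\big\}\,dx. \tag{18}$$

The left inequality holds because $\mathbb P\{W_X\ge s_t\}\ge t$. For the right one, take $s=s_t$ in the definition of $\rho^\lambda$ and use Minkowski's inequality. Both extend to $t=0$ as limits.

Integrate (18) with respect to the probability measure $dg(t)$, which has mass $g(0+)$ at zero. The left side becomes $N(W_X)$, and the middle term becomes a consistent measure $\tilde r_X$ of the form (14). By (16),

$$\int\min\{1,(p/t)^{1/k}\}\,dg(t)\le g(p)+\sum_{j\ge0}2^{-j/k}g\big(\min\{1,2^{j+1}p\}\big)\le C'g(p).$$

Hence $N(W_X)\le\tilde r_X\le C'N(W_X)$, and (17) gives the equivalence.

*Necessity.* Let $r$ be consistent and equivalent to $r^g$. Then $r$ is nontrivial. Moreover, $-V(-U)=\mathbb EU+r_{-U}$ is within constant factors of $N(U)$ for $U\ge0$. In particular, $w$ is within constant factors of $g$.

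Suppose that $0\le U\le1$ and $\mathbb EU^k\le p<1$. Since $(U-s)_+\le(1-s)_+U$ for $s\ge0$, we have $G_{-U}\le G_{L_p}$ on $(-\infty,0]$. Lemma 4 and (12) give

$$-V(-U)\le w(p)+p^{1/k}\le(1+1/\kappa)w(p).$$

Therefore, with a constant $C_1\ge1$ independent of $U$ and $p$,

$$N(U)\le C_1g(p). \tag{19}$$

Put $\varphi(p)=p^{-1/k}g(p)$. Taking $U=(p/p')^{1/k}\mathbb 1_A$ with $\mathbb P(A)=p'$ in (19), we obtain

$$\varphi(p')\le C_1\varphi(p)\quad\text{for }p\le p'. \tag{20}$$

Next, if $2^np\le1$, choose events $A_j$ of probabilities $2^jp$ and let

$$U=n^{-1/k}\max_{1\le j\le n}2^{-j/k}\mathbb 1_{A_j}.$$

Then $U\le1$ and $\mathbb EU^k\le p$. Splitting the integral that defines $N(U)$ at the points $n^{-1/k}2^{-j/k}$ gives

$$N(U)\ge(1-2^{-1/k})\,n^{-1/k}p^{1/k}\sum_{j=1}^n\varphi(2^jp).$$

Together with (19) and (20), this yields

$$(1-2^{-1/k})\,n^{1-1/k}\varphi(2^np)\le C_1^2\varphi(p).$$

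Since $k\ge2$, we can fix $n\ge k$ such that $\varphi(2^np)\le\varphi(p)/2$ whenever $2^np\le1$. Iterating, and using (20) for the last step, we get $\varphi(p')\le2C_1(p'/p)^{-1/n}\varphi(p)$. This is (16) with $\gamma=1/k-1/n$. □

## 7. Conclusions

Semideviations entered mean–risk analysis as one way of obtaining consistency with stochastic dominance. For $k\ge2$ and nontrivial risk measures satisfying (2) on an atomless space, they are also forced by it. Consistency up to degree $k+1$ implies $r\ge\kappa\bar\delta^{(k)}$, and the best constant that follows from the price of one two-point outcome is given by (11).

On $\mathcal L_k$ this leaves only the semideviation, up to equivalence, and on a larger linear space it leaves no nontrivial measure. On bounded outcomes the choice is wider. Even there, every convex consistent measure is equivalent to a supremum of mixtures of mean–semideviation risks in which gains may be discarded.

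## References

1. Bellini, F., Caperdoni, C. (2007): Coherent distortion risk measures and higher-order stochastic dominances. N. Am. Actuar. J. **11**(2), 35–42
2. Brudnyĭ, Yu.A., Krugljak, N.Ya. (1991): Interpolation Functors and Interpolation Spaces, Vol. I. North-Holland, Amsterdam
3. Cwikel, M., Jawerth, B., Milman, M. (1990): On the fundamental lemma of interpolation theory. J. Approx. Theory **60**, 70–82
4. Dentcheva, D., Penev, S., Ruszczyński, A. (2010): Kusuoka representation of higher order dual risk measures. Ann. Oper. Res. **181**, 325–335
5. Eeckhoudt, L.R., Laeven, R.J.A., Schlesinger, H. (2020): Risk apportionment: the dual story. J. Econ. Theory **185**, 104971
6. Fishburn, P.C. (1980): Stochastic dominance and moments of distributions. Math. Oper. Res. **5**, 94–100
7. Gotoh, J., Konno, H. (2000): Third degree stochastic dominance and mean-risk analysis. Manage. Sci. **46**, 289–301
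8. Han, X., Wang, R., Wu, Q. (2024): Monotonic mean-deviation risk measures. arXiv:2312.01034
9. Karlin, S., Studden, W.J. (1966): Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York
10. Krokhmal, P.A. (2007): Higher moment coherent risk measures. Quant. Finance **7**, 373–387
11. Kusuoka, S. (2001): On law invariant coherent risk measures. Adv. Math. Econ. **3**, 83–95
12. Maccheroni, F., Marinacci, M., Rustichini, A., Taboga, M. (2009): Portfolio selection with monotone mean-variance preferences. Math. Finance **19**, 487–521
13. Mao, T., Wang, R. (2020): Risk aversion in regulatory capital principles. SIAM J. Financial Math. **11**, 169–200
14. Ogryczak, W., Ruszczyński, A. (1999): From stochastic dominance to mean–risk models: semideviations as risk measures. Eur. J. Oper. Res. **116**, 33–50
15. Ogryczak, W., Ruszczyński, A. (2001): On consistency of stochastic dominance and mean–semideviation models. Math. Program. **89**, 217–232
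16. Pichler, A. (2024): Higher order measures of risk and stochastic dominance. arXiv:2402.15387
17. Rockafellar, R.T., Uryasev, S., Zabarankin, M. (2006): Generalized deviations in risk analysis. Finance Stoch. **10**, 51–74
18. Wang, R., Wu, Q. (2025): Prudence and higher-order risk attitudes in the rank-dependent utility model. arXiv:2412.15350
19. Yaari, M.E. (1987): The dual theory of choice under risk. Econometrica **55**, 95–115
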